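# On Removing Excess Capacity from Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based capacity bounds are driven by the product of the layers' Lipschitz constants, divided by the margin. Experiments show that much of this quantity can be removed by constraining the layers. We determine, for every data set, what its removal costs. Let $D_\rho$ be the matrix of squared distances between differently labelled points, each reduced by $\rho^2$. Up to a fixed tolerance in $\rho$, the smallest network with normalized margin $\rho$ has size polynomially equivalent to the *nonnegative rank* of $D_\rho$. The smallest depth is proportional to a *nonnegative factorization norm* of $D_\rho$ for MaxMin activations, and to the square of that norm for ReLUs. The main step turns any nonnegative factorization into a network, with no loss in the Lipschitz constant. Two general depth reductions follow. At fixed relative accuracy and with an unchanged product of Lipschitz constants, (1) every ReLU network of depth $L$ is approximated by a MaxMin network of depth $O(\sqrt L)$, and (2) every ReLU or MaxMin network with $N$ neurons is approximated by a MaxMin network of depth $O(\sqrt N)$. Both exponents are optimal.

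## 1 Introduction

Margin-based generalization bounds measure a network by norms of its weights [4, 12, 20]. Their common factor is the product of the layers' Lipschitz constants, divided by the classification margin. This ratio depends on the parametrization, and ordinary training leaves it very large.

Graf et al. [12] asked how much of the resulting capacity is *excess*. They trained residual networks under per-layer constraints on the Lipschitz constant and on the distance to initialization. Their norm-based capacity measure dropped by orders of magnitude at no cost in test error, which led them to propose that networks are compressible with respect to weight norms.

Such experiments show that some level of capacity is attainable. When training fails under stronger constraints, they cannot tell whether the optimizer, the architecture or the data is responsible. Two questions therefore remain. First (**Q1**), which property of a labelled data set determines how far the constraints can be tightened, given a limit on size or depth? Second (**Q2**), how does the answer depend on the architecture?

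We answer both through one matrix. For labelled points $(x_i,y_i)$ and $\rho>0$, let

$$
D_\rho(i,j)=\big(\|x_i-x_j\|^2-\rho^2\big)\,\mathbf 1_{y_i\ne y_j}. \tag{1}
$$

Some Lipschitz function has normalized margin $\rho$ exactly when $D_\rho$ is entrywise nonnegative. We show that a small or shallow *network* has this margin when, and only when, the nonnegativity of $D_\rho$ is witnessed by a small factorization.

Our **contributions** are the following.

1. We prove a realization theorem (Theorem 3.4). Any nonnegative factorization of the slack in a Lipschitz inequality yields a network whose product of spectral norms is the constant in that inequality. The factors may be arbitrary functions of the input.
2. We characterize, for every data set, the size and depth needed for a given margin (Theorem 3.6). This also determines the smallest attainable spectral complexity up to a polynomial (Corollary 3.7).
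3. We show that ReLU depth is the square of MaxMin depth, that no coordinatewise activation improves on MaxMin by more than a logarithm, and that $N$ neurons never require depth beyond $O(\sqrt N)$ (Theorem 3.5). The exponents are optimal (Theorem 4.1).

All statements allow an error $\epsilon$, and the overheads are polynomial in $1/\epsilon$.

## 2 Related Work

Bartlett et al. [4] bound the Rademacher complexity through spectral norms and $(2,1)$ group norms. Graf et al. [12] extend this to convolutions and residual blocks, and Shamir [20] gives a size-independent bound in terms of spectral and Frobenius norms. These results bound the capacity of a given class. We study how much capacity a given task requires.

A second line of work concerns expressivity under per-layer constraints. Norm-constrained ReLU networks cannot represent the absolute value [2, 15]. This motivated Anil et al. [2] to use MaxMin, which sorts pairs of coordinates. Goujon [11] recently proved that constrained ReLU networks are nevertheless dense in the $1$-Lipschitz maps, without control of width or depth. The preprint [9] studies the depth needed for particular targets, such as the absolute value. We are not aware of an earlier two-sided characterization for arbitrary targets, or of general depth reductions that preserve the constraints.

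Nonnegative rank measures the size of linear programs, by a theorem of Yannakakis [23]. Hertrich and Loho [13] use this size to bound monotone and input-convex networks from below. For Boolean data, the matrix (1) appears in work of Hrubeš [14], who shows that a small circuit implies small nonnegative rank for *some* $\rho>0$. For capacity, the value of $\rho$ is what matters, and we preserve it in both directions.

## 3 Factorization Analysis

Section 3.2 extracts a factorization from a network, and Section 3.3 reverses this step. Sections 3.4 and 3.5 then address (**Q2**) and (**Q1**). Full proofs are in Appendix A.

### 3.1 Preliminaries

Vector norms are Euclidean, $\|A\|$ is the spectral norm, and $t_\pm=\max(\pm t,0)$. The letter $C$ denotes absolute constants.

A *network* has a Lipschitz *budget* $s>0$, a *depth* $L$ and a number $N$ of *neurons*. It is built from three kinds of layers.

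- An *affine layer* $x\mapsto Ax+b$ has any budget $s\ge\|A\|$, depth $0$ and no neurons.
- A *ReLU layer* applies $t\mapsto t_+$ to $N$ coordinates and leaves the others unchanged. Its budget and depth are $1$.
- A *folding layer* does the same with $t\mapsto|t|$.

Networks are combined as follows, and their numbers of neurons always add.

| Operation | Budget | Depth |
|---|---|---|
| composition $g\circ f$ | $s_fs_g$ | $L_f+L_g$ |
| addition $f+g$ | $s_f+s_g$ | $\max(L_f,L_g)$ |
| concatenation $(f,g)$ | $(s_f^2+s_g^2)^{1/2}$ | $\max(L_f,L_g)$ |

Convolutions are affine layers. MaxMin is a folding layer in a rotated basis, and conversely it computes $|t|$ from $(t,-t)/\sqrt2$ at no cost in budget. Max-pooling over disjoint windows consists of MaxMin layers and projections. Hence the residual networks used in the experiments of [12] are covered, and their budget is the product of blockwise constants in the bounds given there.

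A *ReLU network* has no folding layers, and a *folding network* has no ReLU layers. A network is *plain* if it is an alternating composition of affine and nonlinear layers. Its *width* is then the largest dimension that occurs. On bounded inputs, unchanged coordinates can be passed through the activation by adding and removing a large bias.

Consider a sample $((x_i,y_i))_{i\le n}$ of distinct points in $\mathbb R^d$, scaled to have diameter at most $1$. The labels lie in $\{1,\dots,\kappa\}$ with $\kappa\ge2$, and every label occurs. The *normalized margin* of a network $f:\mathbb R^d\to\mathbb R^\kappa$ with budget $s$ is

$$
\rho(f)=\frac{\sqrt2\,\gamma}{s},\qquad \gamma=\min_i\Big(f(x_i)_{y_i}-\max_{c\ne y_i}f(x_i)_c\Big).
$$

It never exceeds the smallest distance between different classes.

A *nonnegative factorization* of a matrix $M$ is a representation $M_{ij}=\langle\phi_i,\psi_j\rangle$ with $\phi_i,\psi_j\in\mathbb R^r_{\ge0}$. Over all such factorizations, define

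$$
\operatorname{rk}_+(M)=\min r,\qquad \|M\|_+=\inf\ \max_i\|\phi_i\|\cdot\max_j\|\psi_j\|.
$$

Both are infinite if $M$ has a negative entry.

### 3.2 Certificates for composition & addition

**Definition 3.1.** Let $\mathcal X\subset\mathbb R^d$ and $F:\mathcal X\to\mathbb R^\kappa$. An *$s$-certificate* of *rank* $r$ for $F$ consists of maps $\phi,\psi:\mathcal X\to\mathbb R^r_{\ge0}$ and a map $u$ into a Euclidean space such that, for all $x,x'\in\mathcal X$,

$$
s^2\|x-x'\|^2-\|F(x)-F(x')\|^2=\langle\phi(x),\psi(x')\rangle+\langle\phi(x'),\psi(x)\rangle+\|u(x)-u(x')\|^2. \tag{2}
$$

Its *cost* is $\operatorname{diam}\phi(\mathcal X)\cdot\operatorname{diam}\psi(\mathcal X)$.

We call the left-hand side of (2) the *slack* of $F$. A certificate shows that the slack is nonnegative, so that $F$ is $s$-Lipschitz.

**Lemma 3.2.** *On a set of diameter at most $R$, a network with budget $s$, depth $L$ and $N$ neurons has an $s$-certificate of rank $N$ in which $u$ has dimension at most $d+N$. Its cost is at most $4Ls^2R^2$. For a ReLU network, its cost is at most $2\sqrt L\,s^2R^2$.*

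The factors $\phi$ and $\psi$ list the positive and negative parts of all pre-activations. A ReLU discards the negative part, and a network cannot discard more squared distance than it receives. So, for ReLUs, $\psi$ does not grow with depth. This is the origin of the square root.

**Lemma 3.3.** *On a set of diameter at most $R$, an $s$-certificate of rank $r$ can be replaced by one of rank at most $r$ and cost at most $2\sqrt r\,s^2R^2$. Likewise, every nonnegative matrix satisfies $\|M\|_+\le\sqrt{\operatorname{rk}_+(M)}\,\max_{ij}M_{ij}$.*

**Relation to prior work.** The identity behind Lemma 3.2 is an exact form of the quadratic constraints used for Lipschitz estimation in [10]. Lemma 3.3 is a nonnegative version of a standard consequence of John's theorem [17].

### 3.3 From certificates to networks

**Theorem 3.4 (Realization).** *Suppose that $F:\mathcal X\to\mathbb R^\kappa$ has an $s$-certificate of rank $r$ and finite cost $\Lambda$. For every integer $T\ge1$, there are a plain folding network $g$ and a plain ReLU network $g'$, both of budget $s$, depth $T$ and width at most $d+\kappa+r$, such that*

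$$
\sup_{\mathcal X}\|g-F\|^2\le\frac{\Lambda}{2T}
\qquad\text{and}\qquad
\sup_{\mathcal X}\|g'-F\|^2\le\frac{\Lambda}{\sqrt T}.
$$

**Proof sketch.** Let $s=1$ and $h=(\phi-\psi)/2$. Equation (2) says that the points $(x,|h(x)|)$ and the points $(F(x),h(x),u(x))$ have the same mutual distances. Hence a single affine contraction maps $(x,|h(x)|)$ to $(F(x),h(x))$. Followed by a fold, it converts $x$ into $F(x)$ and returns the auxiliary vector $|h(x)|$ unchanged.

We split the input into $T$ copies of $x/\sqrt T$ and convert them one after another. A single auxiliary vector $|h(x)|/\sqrt T$ serves all copies. It varies so little with $x$ that it can be replaced by a constant. Thus the network never has to be given $\phi$ or $\psi$.

**Relation to prior work.** The first step is the *lurking isometry* argument of operator theory [1]. The reuse of a small auxiliary vector is taken from Belovs and Yolcu [6] and Belovs et al. [5]. They use it to realize the adversary bound, which characterizes quantum query complexity [16]. The resulting iteration resembles the splitting methods used for equilibrium networks [19, 22]. Wang and Manchester [21] reparametrize networks that satisfy the semidefinite condition of [10], whereas Theorem 3.4 needs no network to start from.

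On a finite set, every $1$-Lipschitz map has a certificate with one coordinate per point. Applied to a finite net, Theorem 3.4 therefore recovers the density theorem of [11].

### 3.4 Depth reduction under Lipschitz constraints

Passing from a network to its certificate and back can shorten the network considerably.

**Theorem 3.5.** *Let $f:\mathbb R^d\to\mathbb R^\kappa$ have budget $s$, depth $L\ge1$ and $N\ge1$ neurons. Let $\mathcal X$ have diameter at most $R$, and let $0<\epsilon<1$. Then $f$ is approximated on $\mathcal X$, with error at most $\epsilon sR$, by each of the following plain networks of the same budget $s$ and width at most $d+\kappa+N$:*

*(i) a folding network of depth $\lceil\sqrt N/\epsilon^2\rceil$;*

*(ii) if $f$ is a ReLU network, a folding network of depth $\lceil\sqrt L/\epsilon^2\rceil$;*

*(iii) a ReLU network of depth $\lceil16L^2/\epsilon^4\rceil$.*

*Moreover:*

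*(iv) If each neuron of $f$ may use its own arbitrary $1$-Lipschitz activation, the same budget and error are achieved by a plain folding network of depth at most $CL\log(2N/\epsilon)/\epsilon^2$ and width at most $d+\kappa+CN^3/\epsilon^2$.*

**Interpretation.** Parts (ii) and (iii) answer (**Q2**). At fixed accuracy, MaxMin gives a quadratic saving in depth over ReLU on *every* target, and never more. By (iv), other coordinatewise activations, including learned ones, add at most a logarithmic saving.

Weight sharing survives the conversions (i)–(iii). If all affine layers of $f$ are circular convolutions of stride $1$ and $\mathcal X$ is a ball about the origin, then the new layers are convolutions too, possibly with larger kernels.

### 3.5 The capacity required by a task

We now state the main result. None of its bounds depends on the sample size.

**Theorem 3.6.** *Let $0<\epsilon\le\rho\le1$.*

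*(a) Suppose that a network $f$ of depth $L$ with $N$ neurons has $\rho(f)\ge\rho$. Then*

$$
\|D_\rho\|_+\le C(L+\sqrt\kappa),\qquad\text{and}\qquad \|D_\rho\|_+^2\le C(L+\kappa)\ \text{ if $f$ is a ReLU network.}
$$

*If $\rho(f)\ge\rho+\epsilon$, then also $\operatorname{rk}_+(D_\rho)\le C\kappa m\log(m/\epsilon)$, where $m=N+d+\kappa$.*

*(b) Conversely, suppose that $D_\rho$ is nonnegative. Put $\Lambda=1+\|D_\rho\|_+$ and $w=\operatorname{rk}_+(D_\rho)+\kappa d\log(2d/\epsilon)$. Then $\rho(f)\ge\rho-\epsilon$ is attained by plain networks with each of the following four depth bounds.*

| | folding network | ReLU network |
|---|---|---|
| unrestricted width | $C\Lambda/\epsilon^2$ | $C\Lambda^2/\epsilon^4$ |
| width at most $Cw$ | $C\sqrt w/\epsilon^2$ | $Cw/\epsilon^4$ |

**Proof sketch.** On pairs from different classes, $D_\rho$ is the slack of the map $x_i\mapsto\rho e_{y_i}/\sqrt2$. So the theorem reduces to the preceding results once two discrepancies are removed. The Euclidean term in (2) is factorized by repeated folding, in the manner of Ben-Tal and Nemirovski [7]. Also, the cost involves diameters, while $\|\cdot\|_+$ involves norms, which large biases can inflate. A Poisson change of measure shows that this makes no essential difference.

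**Interpretation.** Theorem 3.6 answers (**Q1**) through the pairwise distances and the labels alone. Part (a) covers convolutions, skip connections and arbitrary widths and biases, while part (b) needs only plain networks. Since $\|\cdot\|_+$ is convex and $D_\rho$ is affine in $\rho^2$, the best margin at a given depth is described by a convex program in which no weights appear.

The theorem also applies to the full norm-based measure. For a plain ReLU network with weight matrices $A_l$ and margin $\gamma>0$, let

$$
\mathcal R(f)=\frac{\prod_l\|A_l\|}{\gamma}\Bigg(\sum_l\bigg(\frac{\|A_l^\top\|_{2,1}}{\|A_l\|}\bigg)^{2/3}\Bigg)^{3/2},
$$

where $\|A^\top\|_{2,1}$ is the sum of the row norms of $A$. This is the margin-normalized spectral complexity that drives the norm-based bounds in [4, 12], with zero reference weights and with biases not counted. Let $\mathcal R^*$ be its infimum over all such networks.

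**Corollary 3.7.** *Let $\mathcal I=\inf_{\rho>0}(1+\operatorname{rk}_+(D_\rho))/\rho$. Then $\mathcal I\le(\kappa d\,\mathcal R^*)^C$ and $\mathcal R^*\le(\kappa d\,\mathcal I)^C$.*

Thus, up to a polynomial, $\mathcal I$ is the part of the spectral complexity that no choice of network removes.

## 4 Sharpness

One family of samples shows that the exponents in Theorem 3.5(i)–(iii) cannot be improved, even with unlimited width.

**Theorem 4.1.** *For every $0<\eta<1/2$ there are $\rho>\epsilon>0$ such that, for all large $N$, some two-class sample has the following properties.*

*(a) A network with at most $2N$ neurons has normalized margin $\rho$, and $\operatorname{rk}_+(D_\rho)\le2N$.*

*(b) Every network with normalized margin at least $\rho-\epsilon$ has depth at least $N^{1/2-\eta}$. Every such ReLU network has depth at least $N^{1-2\eta}$.*

This settles Theorem 3.5(i) directly. By Lemma 3.3 and Theorem 3.6(b), margin $\rho-\epsilon/2$ is attained at folding depth $O(\sqrt N)$ and at ReLU depth $O(N)$. So (ii) and (iii) are settled as well.

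**Proof sketch.** One class consists of $N$ random vertices of a cube of dimension $O(\log N)$. The other consists of all vertices far from these. One fold per point collapses the first class. For the lower bound, we apply a low-degree truncation of the noise operator to a factorization of the distance matrix. It sends the matrix to a negative value, but keeps each factor nonnegative on the first class up to a relative error close to $N^{-1/2}$.

**Relation to prior work.** Testing a factorization against a truncated density is the idea of pseudocalibration [3]. Brown-Cohen and Raghavendra [8] applied it to linear programs.

## 5 Discussion

Compressibility with respect to Lipschitz constraints is governed by one matrix attached to the task. Its nonnegative rank determines the number of neurons, and its nonnegative factorization norm determines the depth. The choice between ReLU and MaxMin decides whether that norm is squared.

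The results have clear limits. They allow the architecture to change, so they do not locate the operating point of a fixed model, and they do not treat the distance to a given initialization. Errors are measured relative to the budget times the diameter of the data, which makes the powers of $1/\epsilon$ large at realistic margins. We do not claim that these powers are optimal. Finally, we give no efficient algorithm for $\|D_\rho\|_+$. Estimating it on real data would separate the capacity that a task requires from the capacity that training fails to remove.

## Appendix A: Proofs

Sections A.1–A.3 treat certificates and their realization. Section A.4 collects facts on factorizations, which Section A.5 applies to classification. Section A.6 proves sharpness.

Write $\Delta g=g(x)-g(x')$. Setting $x=x'$ in (2) shows that (2) is equivalent to the two conditions

$$
\langle\phi(x),\psi(x)\rangle=0,\qquad s^2\|\Delta x\|^2=\|\Delta F\|^2+\|\Delta u\|^2-\langle\Delta\phi,\Delta\psi\rangle. \tag{3}
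$$

In particular, $\phi(x)$ and $\psi(x)$ have disjoint supports, and $\langle\Delta\phi,\Delta\psi\rangle\le0$.

### A.1 Certificates of networks

**Proof of Lemma 3.2.** By induction on the network, we construct a certificate on the whole input space such that

$$
\|\Delta\phi\|^2,\ \|\Delta\psi\|^2\le4Ls^2\|\Delta x\|^2. \tag{4}
$$

For an affine layer, take $u(x)=(s^2I-A^\top A)^{1/2}x$. For single neurons,

$$
\begin{aligned}
(t-t')^2-(|t|-|t'|)^2&=4(t_+t'_-+t'_+t_-),\\
(t-t')^2-(t_+-t'_+)^2&=2(t_+t'_-+t'_+t_-)+(t_--t'_-)^2.
\end{aligned}
$$

So a fold has the certificate $(\phi,\psi,u)=(2t_+,2t_-,0)$, and a ReLU has $(2t_+,t_-,t_-)$. For a nonlinear layer, stack these over its neurons.

For a concatenation, stack the two certificates. For a composition $g\circ f$, the slack is

$$
s_g^2\big(s_f^2\|\Delta x\|^2-\|\Delta f\|^2\big)+\big(s_g^2\|\Delta f\|^2-\|\Delta(g\circ f)\|^2\big).
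$$

Take $\phi=(s_g\phi_f,\ \phi_g\circ f)$, and define $\psi$ and $u$ likewise. Both operations preserve (4), since $\|\Delta f\|\le s_f\|\Delta x\|$.

Addition reduces to these two cases. Concatenate $f/\sqrt{s_f}$ and $g/\sqrt{s_g}$, and then apply $(v,v')\mapsto\sqrt{s_f}\,v+\sqrt{s_g}\,v'$. Each of the two steps has budget $\sqrt{s_f+s_g}$.

The resulting rank is $N$, and (4) gives the general cost bound. Every coordinate of $u$ is an affine function of the input and the $N$ neuron outputs. Hence $u$ ranges in an affine space of dimension at most $d+N$. For a ReLU network, $\psi$ is a subvector of $u$. Then $\|\Delta\psi\|\le\|\Delta u\|\le s\|\Delta x\|$, and the cost is at most $2\sqrt L\,s^2R^2$. ∎

**Proof of Lemma 3.3.** Let $\phi,\psi$ be nonnegative with $\langle\phi(x),\psi(x')\rangle\le\mu$ for all $x,x'$. Delete every coordinate in which one of them vanishes identically. The remaining coordinates are bounded.

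Let $k$ maximize $\sum_j\log k_j$ over the closed convex hull of the vectors $(\phi_j(x)^2)_j$. This hull is compact and contains a strictly positive vector, so all $k_j>0$. First-order optimality gives $\sum_j\phi_j(x)^2/k_j\le r$ for all $x$. By nonnegativity,

$$
\sum_jk_j\psi_j(x')^2\le\sup_x\sum_j\phi_j(x)^2\psi_j(x')^2\le\mu^2.
$$

Replace $(\phi_j,\psi_j)$ by $(\phi_j/\sqrt{k_j},\sqrt{k_j}\,\psi_j)$. The inner products are unchanged, and now $\sup\|\phi\|\cdot\sup\|\psi\|\le\mu\sqrt r$. This proves the claim for matrices. For a certificate, take $\mu=s^2R^2$ and note that nonnegative vectors of norm at most $a$ have distance at most $\sqrt2a$. ∎

### A.2 Realization

We use an elementary fact. A distance-preserving map between subsets of Euclidean spaces extends to an affine isometry between their affine hulls, because distances determine the inner products of difference vectors. Precomposing with the orthogonal projection onto the first hull gives an affine contraction on the whole space.

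**Proof of Theorem 3.4.** By scaling, assume $s=1$. Let $a$ and $b$ be the diameters of $\phi(\mathcal X)$ and $\psi(\mathcal X)$. If one of them is zero, then (3) and the fact above show that $F$ is an affine contraction. So assume $a,b>0$, and fix $x_0\in\mathcal X$.

*Step 1: folds.* Let $\lambda^2=b/a$, $p=\lambda\phi/2$, $q=\psi/(2\lambda)$ and $h=p-q$. The supports of $p$ and $q$ are disjoint, so $|h|=p+q$. Hence $\|\Delta h\|^2=\|\Delta|h|\|^2-\langle\Delta\phi,\Delta\psi\rangle$, and (3) becomes

$$
\|\Delta x\|^2+\|\Delta|h|\|^2=\|\Delta F\|^2+\|\Delta h\|^2+\|\Delta u\|^2.
$$

Dropping the $u$-component, we obtain an affine contraction $U$ with $U(x,|h(x)|)=(F(x),h(x))$ on $\mathcal X$. Given $x$, define

$$
z_0=|h(x_0)|,\qquad (o_t,h_t)=U(x,z_{t-1}),\qquad z_t=|h_t|,\qquad g(x)=\frac1T\sum_{t=1}^To_t.
$$

Since $U$ and the absolute value are contractions, every $x\in\mathcal X$ satisfies

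$$
\|o_t-F(x)\|^2+\big\|z_t-|h(x)|\big\|^2\le\big\|z_{t-1}-|h(x)|\big\|^2.
$$

Sum over $t$ and use convexity. With differences taken between $x$ and $x_0$, and since $\langle\Delta p,\Delta q\rangle\le0$,

$$
\|g(x)-F(x)\|^2\le\frac{\|\Delta p+\Delta q\|^2}{T}\le\frac{\|\Delta p\|^2+\|\Delta q\|^2}{T}\le\frac{ab}{2T}.
$$

*Step 2: ReLUs.* Now let $\lambda^2=b\sqrt T/(2a)$, $p=\lambda\phi$, $q=\psi/(2\lambda)$ and $h=p-q$. Then $h_+=p$, and (3) becomes

$$
\|\Delta x\|^2+\|\Delta p\|^2+\|\Delta q\|^2=\|\Delta F\|^2+\|\Delta h\|^2+\|\Delta u\|^2.
$$

So an affine contraction $V$ satisfies $V(x,p(x),q(x))=(F(x),h(x))$. Run the same iteration with $U(x,z)=V(x,z,q(x_0))$, $z_0=p(x_0)$ and $z_t=(h_t)_+$. Call the average $g'$. Then

$$
\|o_t-F(x)\|^2+\|z_t-p(x)\|^2\le\|z_{t-1}-p(x)\|^2+\|q(x_0)-q(x)\|^2,
$$

and therefore

$$
\|g'(x)-F(x)\|^2\le\frac{\lambda^2a^2}{T}+\frac{b^2}{4\lambda^2}=\frac{ab}{\sqrt T}.
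$$

*Step 3: layers of norm at most one.* In both cases, let the state after $t$ layers be

$$
\xi_t=\Big(\sqrt{1-t/T}\;x,\ \ \frac{z_t}{\sqrt T},\ \ \frac1{\sqrt{tT}}\sum_{j\le t}o_j\Big)\in\mathbb R^{d+r+\kappa},
$$

where the last block is zero for $t=0$. The map $x\mapsto\xi_0$ is an affine contraction. To obtain $\xi_t$ from $\xi_{t-1}$, compose three affine contractions.

1. Split the first block isometrically into $\sqrt{1-t/T}\,x$ and $x/\sqrt T$.
2. Apply $v\mapsto U(\sqrt Tv)/\sqrt T$ to $(x,z_{t-1})/\sqrt T$. This gives $(o_t,h_t)/\sqrt T$.
3. Merge the last block with $o_t/\sqrt T$, using the coefficients $\sqrt{1-1/t}$ and $\sqrt{1/t}$.

Then apply the activation to $h_t/\sqrt T$. By positive homogeneity, the result is $z_t/\sqrt T$. The output of the network is the last block of $\xi_T$. ∎

### A.3 Depth reduction

**Proof of Theorem 3.5.** Apply Theorem 3.4 to the certificate of Lemma 3.2. For (i), use the cost $2\sqrt Ns^2R^2$ given by Lemma 3.3. For (ii), use the cost $2\sqrt Ls^2R^2$. For (iii), use the cost $4Ls^2R^2$.

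For (iv), fix $x_0\in\mathcal X$ and an integer $J\ge1$, and let $H=\sum_{j\le J}1/j$. We claim that, on the ball of radius $R$ about $x_0$, there is a map $\tilde f$ with $\tilde f(x_0)=f(x_0)$ and $\|\tilde f-f\|\le NsR/J$ that has an $s$-certificate of rank at most $2J^2N$ satisfying

$$
\|\phi(x)-\phi(x_0)\|^2,\ \|\psi(x)-\psi(x_0)\|^2\le32HLs^2\|x-x_0\|^2. \tag{5}
$$

First consider one neuron $\sigma$ on $[t_0-R,t_0+R]$. Cut this interval into $2J$ equal cells, indexed from left to right by $a\in\{-J,\dots,-1,1,\dots,J\}$. Let $\tilde\sigma$ be the piecewise linear interpolant, with slopes $\beta_a\in[-1,1]$. It agrees with $\sigma$ at $t_0$ and has error at most $R/J$. Let $c_a(t)$ be the length of the part of cell $a$ that lies to the left of $t$. Then

$$
(\Delta t)^2-(\Delta\tilde\sigma)^2=\sum_a(1-\beta_a^2)(\Delta c_a)^2+2\sum_{a>b}(1-\beta_a\beta_b)\,\Delta c_a\,\Delta c_b.
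$$

The first sum defines $u$. For $a>b$, put

$$
\phi_{ab}=\sqrt{|a|/|b|}\;c_a,\qquad \psi_{ab}=2(1-\beta_a\beta_b)\sqrt{|b|/|a|}\;(R/J-c_b).
$$

These functions are nonnegative and their product vanishes, so (3) holds. For differences between $t$ and $t_0$, we have $|a|\,|\Delta c_a|\le|t-t_0|$ and $\sum_a|\Delta c_a|=|t-t_0|$. Hence $\sum_a|a|(\Delta c_a)^2\le(t-t_0)^2$. Together with $\sum_b1/|b|=2H$, this gives (5) for one neuron.

The claim now follows by the induction in Lemma 3.2. For a composition $g\circ f$, apply the claim to $g$ on the ball of radius $s_fR$ about $f(x_0)$, which contains the range of $\tilde f$. The two errors add up to at most $(N_f+N_g)s_fs_gR/J$.

Finally, take $J=\lceil2N/\epsilon\rceil$. By (5), the cost is at most $128HLs^2R^2$. Apply Theorem 3.4 to $\tilde f$ with error $\epsilon sR/2$. ∎

For the remark on convolutions, take $x_0=0$. The maps $f,\phi,\psi$ commute with shifts. The maximizer in Lemma 3.3 is unique and hence shift-invariant. The affine hulls in Section A.2 are shift-invariant too, so $U$ commutes with shifts. Thus every layer in Step 3 is a convolution.

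### A.4 Nonnegative factorizations

The factors in the definition of $\|M\|_+$ may equally be nonnegative functions in an $L^2$ space. Indeed, the Gram matrix of finitely many such functions lies in the convex cone generated by $\{vv^\top:v\ge0\}$, because this cone is closed. It is therefore also the Gram matrix of nonnegative vectors. We write $\odot$ for the entrywise product.

**Lemma A.1.** *Both $\operatorname{rk}_+$ and $\|\cdot\|_+$ are subadditive, and both are submultiplicative under $\odot$. For $\|\cdot\|_+$, subadditivity extends to countable sums. The matrices $E_{ij}=\mathbf 1_{y_i=y_j}$ and $\bar E_{ij}=\mathbf 1_{y_i\ne y_j}$ have nonnegative rank at most $\kappa$, and $\|E\|_+\le1$, $\|\bar E\|_+\le2$.*

*Proof.* For sums, rescale each factorization so that its two maxima agree, and stack the factors. For entrywise products, take tensor products. Both $E$ and $\bar E$ have at most $\kappa$ distinct columns, and $E_{ij}=\langle e_{y_i},e_{y_j}\rangle$. If $Y$ is a uniformly random set of labels, then $\bar E_{ij}=\mathbb E[(2\cdot\mathbf 1_{y_i\in Y})(2\cdot\mathbf 1_{y_j\notin Y})]$. Both factors have norm $\sqrt2$. ∎

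**Lemma A.2.** *Let $G_{ij}=\|u_i-u_j\|^2$ for points $u_i\in\mathbb R^m$ of diameter at most $1$, and let $k\ge1$ be an integer.*

*(a) $\|G\|_+\le8$.*

*(b) $G_{ij}=P_{ij}+\|v_i-v_j\|^2$, where $\operatorname{rk}_+(P)\le2mk$ and $v_i\in[0,2^{-k}]^m$.*

*(c) For every $c\ge2m4^{-k}$, the matrix $(G_{ij}+c)$ has nonnegative rank at most $m(2k+3)+1$.*

*Proof.* (a) Suppose that all $\|u_i\|\le R$. Put $h_i=\langle\zeta,u_i\rangle$ for a standard Gaussian vector $\zeta$. Then

$$
G_{ij}=4\,\mathbb E\big[(h_i)_+(h_j)_-+(h_i)_-(h_j)_+\big]+\mathbb E(|h_i|-|h_j|)^2.
$$

The first matrix has $\|\cdot\|_+\le4R^2$. The second is the squared distance matrix of the points $|h_i|-R/2$ in $L^2$. With $t=\|u_i\|\in[0,R]$, their squared norms are $t^2-\sqrt{2/\pi}\,Rt+R^2/4\le R^2/2$. Start from $R=1$ after a translation, and iterate. The remainder tends to zero, and the total is at most $4\sum_{j\ge0}2^{-j}=8$.

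(b) Each coordinate ranges in an interval of length $1$. Fold this interval at its midpoint, and repeat $k$ times in all. Each fold halves the length and splits off two nonnegative terms of rank one.

(c) With $\ell=2^{-k}$ and $t,t'\in[0,\ell]$,

$$
(t-t')^2+2\ell^2=\big[t^2+2\ell(\ell-t)\big]+t'^2+2t(\ell-t').
$$

These are three nonnegative terms of rank one. Apply this to each coordinate of the $v_i$, and add the remaining constant. ∎

**Lemma A.3.** *Let $P_{ij}=\langle\phi_i,\psi_j\rangle\le1$ with nonnegative factors and $P_{ii}=0$. If the sets $\{\phi_i\}$ and $\{\psi_j\}$ have diameters $a$ and $b$, then $\|P\|_+\le5(1+ab)$.*

*Proof.* If $ab=0$, then $P=0$. Otherwise split the coordinates into the support of $\phi_1$, the support of $\psi_1$, and the rest. These three sets are disjoint. On the rest, $\|\phi_i\|\le a$ and $\|\psi_j\|\le b$, so this part contributes at most $ab$.

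Now restrict all vectors to the support of $\phi_1$. There $\psi_1=0$, so $\|\psi_j\|\le b$. Let $\mathbb P_i$ be the law of independent Poisson variables $Z_k$ with means $\lambda_{ik}=\phi_{1k}\phi_{ik}/a^2$. Define nonnegative functions in $L^2(\mathbb P_1)$ by

$$
\Phi_i=\frac{d\mathbb P_i}{d\mathbb P_1},\qquad \Psi_j=\sum_k\frac{a^2\psi_{jk}}{\phi_{1k}}\,Z_k.
$$

Then $\mathbb E_1[\Phi_i\Psi_j]=\mathbb E_i\Psi_j=\langle\phi_i,\psi_j\rangle$. Moreover,

$$
\mathbb E_1\Phi_i^2=\exp\sum_k\frac{(\lambda_{ik}-\lambda_{1k})^2}{\lambda_{1k}}=\exp\frac{\|\phi_i-\phi_1\|^2}{a^2}\le e,
$$

$$
\mathbb E_1\Psi_j^2=\langle\phi_1,\psi_j\rangle^2+a^2\|\psi_j\|^2\le1+a^2b^2.
$$

So this part contributes at most $\sqrt e\,(1+ab)$. The support of $\psi_1$ is treated symmetrically, and $1+2\sqrt e<5$. ∎

### A.5 Classification

**Proof of Theorem 3.6(a).** Scale $f$ to have budget $1$. Let $\rho'\in\{\rho,\rho+\epsilon\}$ be the assumed lower bound on $\rho(f)$, and put $v_i=f(x_i)-\rho'e_{y_i}/\sqrt2$. Coordinate $y_i$ of $v_i$ is a largest one. Hence

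$$
Q_{ij}=\sqrt2\rho'\big((v_i)_{y_i}-(v_i)_{y_j}\big)\ge0.
$$

This matrix depends on $j$ only through $y_j$, so $\operatorname{rk}_+(Q)\le\kappa$. Expanding the square gives

$$
\|f(x_i)-f(x_j)\|^2=\rho'^2\bar E_{ij}+Q_{ij}+Q_{ji}+\|v_i-v_j\|^2.
$$

Take the certificate of Lemma 3.2. Let $P_{ij}=\langle\phi(x_i),\psi(x_j)\rangle$, and let $G$ be the squared distance matrix of the points $(u(x_i),v_i)\in\mathbb R^m$. Then

$$
\|x_i-x_j\|^2-\rho'^2\bar E_{ij}=(P+P^\top+Q+Q^\top+G)_{ij}. \tag{6}
$$

All five matrices are nonnegative, so their entries are at most $1$. Multiplying (6) entrywise by $\bar E$ gives $D_{\rho'}$.

First let $\rho'=\rho$. Lemma 3.3 gives $\|Q\|_+\le\sqrt\kappa$, and Lemma A.2 gives $\|G\|_+\le8$. Lemmas 3.2 and A.3 give $\|P\|_+\le5(1+4L)$, or $\|P\|_+\le5(1+2\sqrt L)$ for a ReLU network. Both norm bounds now follow from Lemma A.1.

Next let $\rho'=\rho+\epsilon$. We obtain $D_\rho$ by adding $\rho'^2-\rho^2\ge\epsilon^2$ to every entry of $G$ before multiplying by $\bar E$. Apply Lemma A.2(c) with the least $k$ such that $2m4^{-k}\le\epsilon^2$. This gives

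$$
\operatorname{rk}_+(D_\rho)\le\kappa\big(2N+2\kappa+m(2k+3)+1\big)\le C\kappa m\log(m/\epsilon).\qquad∎
$$

**Proof of Theorem 3.6(b).** We construct networks of budget $1$. An output error $\delta$ then lowers the normalized margin by at most $2\delta$. Let $G$ be the squared distance matrix of the $x_i$.

*Unrestricted width.* The map $F(x_i)=\rho e_{y_i}/\sqrt2$ has slack $M=D_\rho+E\odot G$. By Lemmas A.1 and A.2, $\|M\|_+\le\|D_\rho\|_++8$. Since $M$ is symmetric, a factorization $(\phi,\psi)$ of $M$ gives the certificate $(\phi,\psi/2,0)$. We thus obtain a certificate of cost at most $C\Lambda$. Apply Theorem 3.4 with error $\epsilon/2$.

*Bounded width.* Take the least $k$ with $\delta=d4^{-k}\le\epsilon^2/8$, and write $G_{ij}=P_{ij}+\|v_i-v_j\|^2$ by Lemma A.2(b). Then $\|v_i\|^2\le\delta$. Put

$$
\rho''=\sqrt{\rho^2-2\delta}\ge\rho-\epsilon/2,\qquad u_i=e_{y_i}\otimes v_i,\qquad W_{ij}=(\delta-\|v_i\|^2)+(\delta-\|v_j\|^2).
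$$

Checking equal and different labels separately, we find that the slack of $F(x_i)=\rho''e_{y_i}/\sqrt2$ is

$$
(D_\rho+E\odot P+\bar E\odot W)_{ij}+\|u_i-u_j\|^2.
$$

The first matrix is symmetric. Its nonnegative rank is at most $\operatorname{rk}_+(D_\rho)+2\kappa dk+2\kappa\le Cw$. By Lemma 3.3, $F$ has a certificate of rank at most $Cw$ and cost at most $C\sqrt w$. Apply Theorem 3.4 with error $\epsilon/4$. ∎

**Proof of Corollary 3.7.** Suppose that $D_\rho$ is nonnegative, so that $\rho\le1$. Take the ReLU network of bounded width from Theorem 3.6(b), with $\epsilon=\rho/2$. Each ratio $\|A_l^\top\|_{2,1}/\|A_l\|$ is at most the width. Hence $\mathcal R^*\le C\rho^{-1}w\,(w/\rho^4)^{3/2}$, which proves the second inequality.

Conversely, let $\mathcal R=\mathcal R(f)$. By homogeneity, assume $\|A_l\|=1$ for all $l$. Then $\gamma\le1$, and the numbers $b_l=\|A_l^\top\|_{2,1}\ge1$ satisfy $\sum_lb_l\le\gamma\mathcal R$. In particular, $\gamma\ge1/\mathcal R$.

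In every hidden layer, set the rows of norm below $\beta=1/(16\mathcal R^2)$ to zero. Adjust the biases so that all values at $x_1$ are unchanged. No spectral norm increases, and $A_l$ changes by at most $\sqrt{\beta b_l}$ in Frobenius norm. On the sample, the input of each layer is within distance $1$ of its value at $x_1$. The output therefore changes by at most

$$
\sum_l\sqrt{\beta b_l}\le\sqrt\beta\,\gamma\mathcal R=\gamma/4.
$$

Absorb the constant units into the biases. At most $\sum_lb_l/\beta\le16\mathcal R^3$ neurons remain, and the normalized margin is at least $\gamma/\sqrt2\ge2/(3\mathcal R)$. Theorem 3.6(a), with $\rho=\epsilon=1/(3\mathcal R)$, proves the first inequality. ∎

### A.6 Sharpness

We use the dual Sudakov inequality [18]. Let $\|\cdot\|_*$ be a seminorm on a Euclidean space and $\zeta$ a standard Gaussian vector. Then the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|\zeta\|_*)^2/\alpha^2)$ balls of $\|\cdot\|_*$-radius $\alpha$.

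**Proof of Theorem 4.1.** Let $t=\eta/200$. Choose $\theta\in(0,1/8)$ so small that $\tau=3\theta$ satisfies $\log(1/t)\le\frac\eta2\log(1/\tau)$. Put

$$
d=\lceil8\theta^{-2}\log N\rceil,\qquad k=\Big\lceil\frac{\log N}{2\log(1/\tau)}\Big\rceil.
$$

*Step 1: the sample.* Let $\nu$ be the uniform measure on $\Omega=\{\pm d^{-1/2}\}^d$. Draw $a_1,\dots,a_N$ independently from $\nu$. The two classes are

$$
A=\{a_1,\dots,a_N\},\qquad B=\{b\in\Omega:\langle a_i,b\rangle\le\theta\text{ for all }i\}.
$$

By Hoeffding's inequality, $\nu\{b:\langle a,b\rangle>\theta\}\le N^{-4}$ for each $a\in\Omega$. Hence $\nu(\Omega\setminus B)\le N^{-3}$. Also, with probability at least $1-N^{-2}$, we have $\langle a_i,a_j\rangle\le\theta$ for all $i\ne j$. The sample has diameter at most $2$, and we rescale it at the end.

*Step 2: a small network.* Embed $\Omega$ in $\mathbb R^{d+1}$ and let $o=(0,\sqrt{1-2\theta})$. Every point of $\Omega$ has squared distance $2-2\theta$ from $o$. For $i=1,\dots,N$, fold along the bisector of $a_i$ and $o$, keeping the side of $o$ fixed. This uses one neuron. It sends $a_i$ to $o$ and fixes $o$, $B$ and the other $a_j$.

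Then take absolute values of the first $d$ coordinates. Each class is now a single point, and the two points have distance $\sqrt{2-2\theta}$. A final affine contraction gives normalized margin $\sqrt{2-2\theta}$, with $N+d\le2N$ neurons.

*Step 3: an almost positive operator.* Let $\chi_I$ be the characters of the cube, and define

$$
\Pi\psi=\sum_{|I|\le k}\tau^{|I|}\hat\psi(I)\chi_I.
$$

By Cauchy–Schwarz, $\|\Pi\psi\|_\infty\le K\|\psi\|_{L^2(\nu)}$, where for large $N$

$$
1\le K^2=\sum_{j\le k}\binom dj\tau^{2j}\le t^{-k}e^{t\tau^2d}\le N^\eta.
$$

Let $\mathcal P=\{\Pi\psi:\psi\ge0,\ \|\psi\|_{L^2(\nu)}\le1\}$. The untruncated noise operator preserves nonnegativity. So every $p\in\mathcal P$ satisfies $\mathbb E_\nu p_-^2\le\tau^{2k}\le1/N$. We claim that, with probability tending to one,

$$
\sum_{i=1}^Np(a_i)_-^2\le CK^2d\log N\qquad\text{for all }p\in\mathcal P. \tag{7}
$$

Apply the dual Sudakov inequality to $\|\psi\|_*=\|\Pi\psi\|_\infty$. Here $\|\zeta\|_*$ is the largest absolute value among $2^d$ centered Gaussians of variance $K^2$, so $\mathbb E\|\zeta\|_*\le CK\sqrt d$. Thus $\mathcal P$ has a uniform $\alpha$-net $\mathcal P_\alpha\subset\mathcal P$ with $\log|\mathcal P_\alpha|\le CK^2d/\alpha^2$.

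For fixed $p\in\mathcal P_\alpha$, the count $Z=\#\{i:p(a_i)<-\alpha\}$ is binomial with mean at most $\alpha^{-2}$. Hence $\mathbb Ee^Z\le e^{2/\alpha^2}$. Let $\alpha\le K$. By a union bound, with probability at least $1-e^{-d}$ all these counts are at most $CK^2d/\alpha^2$. In that case,

$$
\#\{i:p(a_i)<-2\alpha\}\le CK^2d/\alpha^2\qquad\text{for all }p\in\mathcal P.
$$

Use this at the $O(\log N)$ scales $\alpha=2^jN^{-1/2}\le K$ with $j\ge0$. The values $p(a_i)_-\in(2\alpha,4\alpha]$ contribute at most $CK^2d$ to (7) at each scale. The values up to $2N^{-1/2}$ contribute at most $4$. This proves the claim. Fix a sample that satisfies (7) and the conclusions of Step 1.

*Step 4: the lower bound.* Let $\rho_0^2=2-4\theta$. The $A\times B$ block of $D_{\rho_0}$ is $M(a,b)=4\theta-2\langle a,b\rangle$, and we use this formula on all of $\Omega$. Take any nonnegative factorization $M(a_i,b)=\sum_l\phi_l(i)\psi_l(b)$ on $A\times B$, and extend each $\psi_l$ by zero.

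The operator $\Pi$ fixes constants and multiplies linear functions by $\tau$. Since $|M|\le3$, for large $N$ we get

$$
\sum_l\phi_l(i)\,\Pi\psi_l(a_i)=\Pi\big[M(a_i,\cdot)\mathbf 1_B\big](a_i)\le4\theta-2\tau+3KN^{-3/2}\le-\theta.
$$

Average over $i$, and apply Cauchy–Schwarz and (7):

$$
\theta\le\frac1N\sum_{i,l}\phi_l(i)\big(\Pi\psi_l(a_i)\big)_-\le\max_i\|\phi(i)\|\cdot\Big(\frac{CK^2d\log N}{N}\sum_l\|\psi_l\|_{L^2(\nu)}^2\Big)^{1/2}.
$$

The last sum is at most $\max_b\|\psi(b)\|^2$. Therefore

$$
\|D_{\rho_0}\|_+\ge c\,N^{1/2-\eta/2}/\log N,
$$

where $c>0$ depends only on $\eta$.

Finally, scale the sample by $1/2$. This halves normalized margins and divides the distance matrices by $4$. Put $\rho=\frac12\sqrt{2-2\theta}$ and $\epsilon=\rho-\rho_0/2$. Step 2 gives the network in (a). Every nonzero entry of $D_\rho$ lies in one of the $N$ rows or $N$ columns indexed by $A$, so $\operatorname{rk}_+(D_\rho)\le2N$. Part (b) follows from the last display and Theorem 3.6(a). ∎
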